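# Robust newsvendor problems: where closed forms for discrete demand end

Claude

*Autonomous unpublished manuscript*

**Abstract** For demand on $\{0,\dots,n\}$ with two known moments, Ninh, Hu and Allen expressed the newsvendor's worst-case profit through square roots, floors and finitely many cases. We determine for which numbers $m\ge2$ of moments such a result is possible. A closed form is a loop-free program, independent of $n$, that uses arithmetic, arbitrary constants, complex radicals, nested floors and case distinctions. The worst-case profit of a given order has a closed form exactly when $m\le3$. A real-valued maximin order has one exactly when $m\le4$. Beyond these thresholds, every closed form errs, or loses profit, by a positive fraction of $n$ on infinitely many instances. The main tool is an Abel–Ruffini theorem for formulas with rounding.

**Keywords** Discrete moment · Newsvendor problems · Stop-loss · Closed-form bounds · Galois theory

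## 1 Introduction

A distribution-free newsvendor knows a few moments of demand and orders against the least favorable law with those moments. The model owes much of its appeal to the explicit solution of Scarf (1958). For integer demand, Courtois and Denuit (2009) derived stop-loss bounds from the mean, variance and skewness. Ninh et al. (2019, Theorem 1) gave the two-moment worst-case profit as a formula in square roots and floors. Since skewness and kurtosis are often available, it is natural to ask how far that theorem extends. Table 1 gives the answer.

**Table 1** Roots needed, in addition to arithmetic, floors and case distinctions, for demand on $\{0,\dots,n\}$. Complex intermediate values are allowed.

| Moments | Worst-case profit of a given order | Real-valued maximin order |
|---|---|---|
| 2 | square roots | square roots |
| 3 | square and cube roots | square and cube roots |
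| 4 | no radicals suffice | square and cube roots |
| $m\ge5$ | no radicals suffice | no radicals suffice |

The last row remains true if the formula may also solve every polynomial equation of degree below $m$.

Continuous stop-loss bounds with up to four moments go back to Jansen et al. (1986), and Galois theory is a known way to exclude exact solutions of continuous optimization problems (Bajaj 1988). It does not apply directly to discrete demand. A formula can isolate a fractional part, take its root, multiply by $n^{100}$ and round again, so floors cannot be discarded as small errors. Mansour et al. (1991) proved lower bounds for programs with floors, but their programs have no radicals.

We show that rounding gives no access to new limits: if a formula in $n$ converges, its limit can be obtained from its constants by arithmetic and the same kinds of roots. To our knowledge, this theorem and the resulting impossibility statements are new. The closed forms that complete the table overlap with the earlier work for the profit with $m\le3$. We prove all of them to show that the thresholds are exact.

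Section 2 defines the model and the formulas. Section 3 proves the limit theorem, Section 4 applies it to the newsvendor, and Section 5 discusses its scope.

## 2 Modeling and preliminary

### 2.1 Distribution-free newsvendor problem

Normalize the selling price to 1 and let $\beta\in(0,1)$ be the unit cost. Fix $m\ge2$ and feasible moments $\mu=(\mu_1,\dots,\mu_m)$. For a polynomial $P$ of degree at most $m$, let $L(P)$ be its expectation, which $\mu$ determines. For a compact set $T$, put

$$U_T(q)=\max\Big\{\int(x-q)_+\,d\nu:\ \nu\text{ is a law on }T\text{ with moments }\mu\Big\}.$$

We write $U$ when $T=\{0,\dots,n\}$. The worst-case profit is

$$\Pi(q)=\mu_1-\beta q-U(q),$$

and a *maximin order* is a real $q\in[0,n]$ that maximizes it.

### 2.2 Closed-form formulas

A *formula* is a finite program without loops that operates on complex numbers. It may use finitely many constants, the four arithmetic operations, real and imaginary parts, floors of real numbers, and branching on the sign of a real number.

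It may also use *root instructions*, which return the roots of a monic polynomial in lexicographic order. We permit all polynomials up to some degree $d$ and, if stated, all *radicals*, that is, roots of polynomials $x^k-v$. A *closed form* is a formula whose root instructions are radicals. By Cardano and Ferrari, instructions of degree at most four reduce to square and cube roots.

A subfield $E\subset\mathbb C$ is *closed for* a formula if it contains $\sqrt{-1}$ and the constants, is stable under conjugation, and contains the roots of every permitted polynomial over $E$.

### 2.3 Laws with few atoms

The following facts are classical (Karlin and Studden 1966). Declare $e$ atoms of a finitely supported measure *fixed* and the other $s$ atoms *free*. Its *index* is $\iota=2s+e$. Varying the weights and the free atoms gives an $\iota$-dimensional family. By Hermite interpolation, the moments of orders $0,\dots,\iota-1$ are local coordinates on this family.

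Suppose $\iota=m+2$ and $s\ge1$. The members with moments $\mu$ form a curve, on which any one free atom $y$ is a local coordinate. Let $\omega$ be the monic polynomial whose roots are the fixed atoms, and put

$$H=\big(L(\omega x^{i+j})\big)_{0\le i,j<s},\qquad K(x,y)=\sum_{i,j}(H^{-1})_{ij}x^iy^j,\qquad \Lambda(y)=\omega(y)K(y,y).$$

Factoring $H$ through the Vandermonde matrix of the free atoms shows that $H$ is invertible and that

$$\text{the mass at }y\text{ is }1/\Lambda(y),\text{ and the other free atoms are the roots of }K(\cdot,y).\tag{1}$$

Note that $\deg\Lambda\le m$.

## 3 Limits of closed-form formulas

We expand every intermediate result in powers of the input, with coefficients that depend on certain fractional parts. We do not need to know how these fractional parts are distributed. It suffices that they return arbitrarily close to their values at one fixed input, because those values lie in $E$.

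Recurrence of this kind is known for generalized polynomials (Bergelson and Leibman 2007). Passing to progressions on which a polynomial is nearly constant modulo one is a device used by Gowers (2001). We need a version that survives division and roots.

### 3.1 Recurrence of fractional parts

Let $\|\cdot\|$ denote distance to the nearest integer. We use the following classical result; see Maynard (2021) for a stronger form and its history.

> For each $D$ there is $\eta>0$ such that, for all sufficiently large $Y$ and all real $a_1,\dots,a_D$, some integer $1\le u\le Y$ satisfies $\|a_lu^l\|\le Y^{-\eta}$ for $l=1,\dots,D$.

Let $S$ be a nonempty set of positive integers and let $\theta:S\to\mathbb R^r$. Call $(S,\theta)$ *recurrent* if each $a\in S$ has an $\varepsilon\in(0,1]$ with the following property. For infinitely many positive integers $h$, there is a holomorphic map $\varphi$ from the disc $|t|<h^\varepsilon$ to $\mathbb C^r$ such that $|\varphi-\theta(a)|_\infty\le h^{-\varepsilon}$ and

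$$a+th\in S,\qquad \theta(a+th)=\varphi(t)\qquad\text{for all integers }0\le t<h^\varepsilon .$$

Taking $t=1$ gives a sequence $N\to\infty$ in $S$ with $\theta(N)\to\theta(a)$. Recurrence is preserved when $S$ is restricted to the preimage of an open set that meets $\theta(S)$.

**Lemma 1** *Let $(S,\theta)$ be recurrent. Suppose that $f(N)=\sum_{j=0}^kc_j(\theta(N))N^j$ is real on $S$, where the $c_j$ are bounded and holomorphic on an open set containing $\theta(S)$. Choose $\gamma\in(0,1)$ so that $f+\gamma$ takes no integer value on $S$, and put $\theta'=f-\lfloor f+\gamma\rfloor$. Then $(S,(\theta,\theta'))$ is recurrent.*

*Proof* Fix $a$ and its $\varepsilon$, and take a large $h$ with its map $\varphi$. The function

$$g(t)=\sum_jc_j(\varphi(t))(a+th)^j$$

is holomorphic on $|t|<h^\varepsilon$ and bounded by $h^C$, with $C$ independent of $h$. Replace it by $\frac12\big(g(t)+\overline{g(\bar t)}\big)$. This keeps its values $f(a+th)$ at nonnegative integers and makes its Taylor coefficients $a_l$ real.

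Cauchy's estimate gives $|a_l|\le h^{C-\varepsilon l}$. Hence, for some $D$ independent of $h$, the terms of degree above $D$ total at most $1/h$ on $|t|\le h^{\varepsilon/2}$.

Choose $1\le u\le h^{\varepsilon/4}$ and integers $b_l$ with $|a_lu^l-b_l|\le h^{-\eta\varepsilon/4}$ for $1\le l\le D$. Put $h'=uh\le h^2$ and

$$\psi(t)=g(ut)-g(0)-\sum_{l=1}^Db_lt^l .$$

For a small $\varepsilon'>0$ independent of $h$, and for $|t|<(h')^{\varepsilon'}$, we have $|ut|\le h^{\varepsilon/2}$ and

$$|\psi(t)|\le Dh^{-\eta\varepsilon/4+2D\varepsilon'}+h^{-1}\le (h')^{-\varepsilon'}.$$

At nonnegative integers in this disc, $f(a+th')\equiv f(a)+\psi(t)\pmod 1$. Since $\theta'(a)$ lies in the open interval $(-\gamma,1-\gamma)$, it follows for large $h$ that $\theta'(a+th')=\theta'(a)+\psi(t)$. The required map is $t\mapsto(\varphi(ut),\theta'(a)+\psi(t))$. □

### 3.2 An Abel–Ruffini theorem with rounding

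**Theorem 1** *Let $F$ be a formula in one variable, defined for all large integers $n$, and let $E$ be closed for $F$. If $F(n)\to\xi\in\mathbb C$, then $\xi\in E$.*

*Proof* Substitute $n=N^{\kappa_0}$, where $\kappa_0$ is the product of $(l!)^l$ over the degrees $l$ of all root instructions. We maintain a recurrent pair $(S,\theta)$, a divisor $\kappa$ of $\kappa_0$, and a polydisc $O\supset\theta(S)$ with real center. Initially $S$ consists of all positive integers, $r=0$ and $\kappa=\kappa_0$.

Call a quantity $v(N)$ *regular* if, for some integer $p$,

$$v(N)=N^{\kappa p}\,G(\theta(N),N^{-\kappa})\qquad\text{for all large }N\in S,\tag{2}$$

where $G(z,x)=\sum_{j\ge0}G_j(z)x^j$ is bounded and holomorphic on $O\times\{|x|<\rho\}$ for some $\rho>0$, and

$$G_j(\theta(a))\in E\qquad\text{for every }j\text{ and every }a\in S.\tag{3}$$

Condition (3) includes the small elements of $S$, at which (2) need not hold.

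We may *refine* by shrinking $O$ and restricting $S$ accordingly, by appending a coordinate through Lemma 1, or by replacing $\kappa$ with a divisor. Regular quantities remain regular. The input and the constants are regular, and so are sums, products and conjugates of regular quantities. We check the other instructions.

*Signs, division and radicals.* If every $G_j$ vanishes on $\theta(S)$, then $v(N)=0$ for large $N\in S$. Otherwise take the least $j$ such that $G_j(\theta(a))\ne0$ for some $a\in S$. Delete the earlier terms, which does not affect (2), and absorb $x^j$ into the power of $N$. Shrink $O$ around $\theta(a)$, and shrink $\rho$, until

$$|G-G_0(\theta(a))|<\tfrac12|G_0(\theta(a))|.$$

Call this the *normal form*. In it, a real $v$ has constant sign for large $N\in S$, and $1/v$ is regular. If radicals are permitted, all $k$th roots of $v$ are regular after $\kappa$ is replaced by $\kappa/k$. Condition (3) follows from the geometric and binomial series.

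*Polynomials of degree $l\le d$.* We use the standard splitting step from the proof of the Newton–Puiseux theorem, by induction on $l$. Translate the unknown $X$ so that the polynomial is $X^l+\sum_{j\ge2}v_jX^{l-j}$. If all $v_j$ vanish, its roots are zero.

Otherwise put the nonzero $v_j$ in normal form, with exponents $p_j$, and let $j_0$ maximize $p_j/j$. Rescale $X$ by $N^{\kappa p_{j_0}/j_0}$ and replace $\kappa$ by $\kappa/j_0$. The coefficients are now holomorphic in $(z,x)$, and the lower ones are not all zero at $(\theta(a),0)$ for $a\in S$. The roots there sum to zero, so they are not all equal. The polynomial therefore splits there into two coprime monic factors of lower degree.

By the implicit function theorem, the splitting extends holomorphically to a neighborhood, to which we restrict. At every remaining point $\theta(a')$, the terms of order zero in $x$ lie in $E$, because $E$ contains the roots of polynomials of degree $l$. The higher terms solve nonsingular linear systems over $E$. Thus both factors have regular coefficients, and the induction applies.

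Ordering the roots takes finitely many sign tests. The choice of $\kappa_0$ accommodates all the divisions of $\kappa$.

*Floors.* Let $v$ be real. After symmetrizing $G$ as in Lemma 1, the numbers in (3) are real. Write $v=f+w$, where

$$f(N)=\sum_{0\le j\le p}G_j(\theta(N))N^{\kappa(p-j)},\qquad w(N)\to0 .$$

Append the coordinate $\theta'$ of Lemma 1; a suitable $\gamma$ exists because $S$ is countable. This coordinate is regular, since $f(a)\in E$ for every $a\in S$. As $f-\theta'$ is an integer,

$$\lfloor v\rfloor=f-\theta'+\lfloor\theta'+w\rfloor .$$

For large $N$ the last term is $0$ or $-1$, according to the sign of the regular quantity $\theta'+w$. One more refinement makes it constant, so $\lfloor v\rfloor$ is regular.

After finitely many refinements, all large $N\in S$ follow the same branch of the program, and the output is regular. If it vanishes, then $\xi=0$. Otherwise put it in normal form, fix $a\in S$, and let $N\to\infty$ in $S$ with $\theta(N)\to\theta(a)$. The output is asymptotic to $N^{\kappa p}G_0(\theta(a))$. Its limit is therefore $0$ or $G_0(\theta(a))$, and both lie in $E$. □

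## 4 Decision-making with higher moments

### 4.1 Nonexistence of closed forms

Let $\alpha$ be an interior point of the set of moment vectors of laws on $[0,1]$, and let $\bar U$ denote $U_{[0,1]}$ for these moments. Our instances have the integer data

$$\mu_j=\lfloor\alpha_jn^j\rfloor,\qquad j=1,\dots,m.\tag{4}$$

**Lemma 2** *The moments (4) are feasible on $\{0,\dots,n\}$ for large $n$, and $U(nq)/n\to\bar U(q)$ uniformly for $q\in[0,1]$.*

*Proof* Rescale the support to the grid $\{0,1/n,\dots,1\}$. For large $n$, the moment vectors of grid laws contain a fixed ball around $\alpha$. Rounding a law to the grid changes its moments and stop-loss values by $O(1/n)$. An $O(1/n)$ discrepancy in moments near $\alpha$ can be removed by mixing in a grid law with weight $O(1/n)$. Thus a feasible law of either problem yields one of the other, with objective within $O(1/n)$. □

The *monodromy group* of a rational function $R$ is the Galois group of $R(x)=t$ over $\mathbb A(t)$. Here $\mathbb A\subset\mathbb C$ is any algebraically closed field containing the coefficients. This group is transitive of degree $\deg R$. It is primitive exactly when $\mathbb A(x)/\mathbb A(R(x))$ has no proper intermediate field.

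**Lemma 3** *For each $m\ge2$ there are an interior $\alpha$, an open interval $I$, and a polynomial $\Lambda$ over $\mathbb Q(\alpha)$ of degree $m$ with simple roots, such that the following hold for $R(y)=y-\Lambda(y)/\Lambda'(y)$.*

*(a) For $y\in I$ and $q=R(y)$,*

$$\bar U(q)=\frac{y-q}{\Lambda(y)},\qquad \bar U'(q)=-\frac1{\Lambda(y)}.\tag{5}$$

*Moreover, $\beta=1/\Lambda(y)$ lies in $(0,1)$, and $q$ is the unique minimizer of $\bar U(q)+\beta q$.*

*(b) The function $R$ has degree $m$. The monodromy group of $\Lambda$ contains $A_m$, and so does that of $R$ if $m\ne4$.*

*Proof* Write $m+2=2s+e$ with $e\in\{0,1\}$. Take a measure with $s$ free atoms in $(0,1)$ and, if $e=1$, a fixed atom at $0$.

The coefficients of $K(x,x)$ form the gradient of $\log\det H$ with respect to the distinct entries of $H$ (compare Nesterov 2000). Its Hessian is negative definite, so these coefficients range over an open set. Choose the measure so that they are algebraically independent over $\mathbb Q$, and then normalize its mass. Its moment vector $\alpha$ is interior because the index is $m+2$.

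(a) Let the largest atom $y$ move along the curve of Section 2.3, and let $y^-$ be the next atom. By (1), the polynomial $x^eK(x,y)^2$ is nonnegative on $[0,1]$ and vanishes at all atoms except $y$. Its $m$ roots are real and at most $y^-$, so it is increasing and convex on $[y^-,\infty)$.

Let $P$ be its multiple with $P'(y)=1$. Since $P'(y)/P(y)=\Lambda'(y)/\Lambda(y)$, the tangent to $P$ at $y$ is $x-q$, where $q=R(y)$. Convexity gives $y^-\le q<y$ and $P\ge(x-q)_+$ on $[0,1]$, with equality at every atom. The law is therefore optimal, which proves the first part of (5).

Choose $I$ so that $R'\ne0$ on it. Differentiation gives the second part of (5). Uniqueness follows from $\Lambda'>0$ and the convexity of $\bar U$.

(b) Scaling $\Lambda$ and translating its variable change neither group. We may thus assume that all $m+1$ coefficients of $\Lambda$ are algebraically independent. In particular its roots are simple, and $\deg R=m$.

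Over the field generated by these coefficients and $t$, the polynomial $\Lambda(x)-t$ has group $S_m$. If $\Lambda(x)=\sum_j\lambda_j(x-t)^j$, then the equation $R(x)=t$ reads

$$\sum_j(1-j)\lambda_j(x-t)^j=0 .$$

In the variable $1/(x-t)$, this is the general equation of degree $m$ without a second term. Its group is also $S_m$.

Extending the constants to an algebraically closed field leaves transitive normal subgroups of $S_m$. These contain $A_m$ unless $m=4$. For $m=4$, the group of $\Lambda$ contains the 4-cycle at infinity, so it is $S_4$. □

Lemma 3 gives only a quartic when $m=4$. A different extremal law gives an unsolvable sextic. It is convenient to describe it on $[-1,1]$.

**Lemma 4** *Let $m=4$, and take the support and moments of the uniform law on $[-1,1]$. On some interval of orders, $q$ and $\bar U(q)$ are rational functions over $\mathbb Q$ of a parameter $y$. The function $q(y)$ has degree six and a primitive, nonsolvable monodromy group. The derivative $\bar U'(q)$ is a nonconstant rational function of $y$ of degree at most four.*

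*Proof* Put $\tau=1/5$, take $y$ near $\sqrt\tau$, and let $\tilde y=-\tau/y$. Then

$$L\big((1-x^2)(x-y)(x-\tilde y)\big)=0,$$

so interpolatory quadrature on $\{-1,\tilde y,y,1\}$ reproduces all four moments. Its weights are positive, being close to the Lobatto weights $\frac1{12},\frac5{12},\frac5{12},\frac1{12}$. The weights at $y$ and $\tilde y$ are

$$\frac{2\tau}{3(y^2+\tau)(1-y^2)}\qquad\text{and}\qquad\frac{2y^2}{3(y^2+\tau)(1-\tilde y^2)}.$$

Since the mean is zero, the mass of $\{y,1\}$ is

$$M(y)=\frac12+\frac1{3(y^2+\tau)}\Big(\frac{\tau}{y+1}-\frac{y^3}{y+\tau}\Big).$$

Let $h_1=(1-q)/(1-x)$ and $h_2=(1+q)/(1+x)$. A quadratic $Q$ tangent to $h_1$ at $\tilde y$ and to $h_2$ at $y$ exists exactly when

$$h_2(y)-h_1(\tilde y)=\tfrac12(y-\tilde y)\big(h_1'(\tilde y)+h_2'(y)\big).$$

This rearranges to

$$\frac{1+q}{1-q}=R_4(y):=\frac{y^2(y+1)^2(y^2+2y+3\tau)}{(y+\tau)^2(3y^2+2y+\tau)}.\tag{6}$$

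Define $q$ by (6). It is near zero, so $\tilde y<q<y$. As $h_1'>0>h_2'$, the quadratic $Q$ is concave, and hence lies below both convex functions on $(-1,1)$. Consequently

$$P(x)=\tfrac12(1-q)(1+x)-\tfrac12(1-x^2)Q(x)$$

satisfies $P\ge(x-q)_+$ on $[-1,1]$, with equality at the four atoms. The law is thus optimal. Its stop-loss function touches $\bar U$ from below at $q$, so $\bar U'(q)=-M(y)$ on any interval where $R_4'\ne0$. The function $M$ is nonconstant and has degree at most four.

Put $\sigma=\sqrt{2/5}$. The function $R_4$ has double zeros $0,-1$ and simple zeros $-1\pm\sigma$. It has double poles $-\tau,\infty$ and simple poles $(-1\pm\sigma)/3$. So its degree is six. If its group were imprimitive, Lüroth's theorem would give $R_4=A\circ B$ with $\deg B\in\{2,3\}$.

- Suppose $\deg B=2$. Then $R_4$ is invariant under a Möbius involution whose fixed points are critical. This involution must interchange the two simple zeros, and also the two simple poles. Hence it is $y\mapsto-(2y+1)/(5y+2)$. But this map sends the double zero $0$ to $-1/2$, which is not a zero.

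- Suppose $\deg B=3$. Then $A$ has two simple zeros and two simple poles, and each of their fibers under $B$ has multiplicities $(2,1)$. We may normalize $B=y^2(y-\zeta)/(y-\chi)$, where $\zeta$ is a simple zero and $\chi$ a simple pole of $R_4$. The other critical points of $B$ are $-1$ and $-\tau$, and they solve $2y^2-(\zeta+3\chi)y+2\zeta\chi=0$. Thus $\zeta+3\chi=-12/5$. But the possible values are $-2$ and $-2\pm2\sigma$.

So the group is primitive. By a theorem of Galois, a solvable primitive group has prime-power degree, and six is not a prime power. □

**Theorem 2** *Let $F$ be a formula with arbitrary constants that is defined on all feasible data. Suppose that it returns either an estimate of $\Pi(q)$ or an order in $[0,n]$, and that its root instructions are limited as follows.*

- *For $m=2$, it has none.*
- *For $m=3$, it has only square roots.*
- *For $m=4$, it has any radicals if it estimates $\Pi(q)$, and only square roots if it returns an order.*
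- *For $m\ge5$, it has any radicals and any equations of degree below $m$.*

*Then there are $c>0$, an interior $\alpha$, and $q_0,\beta\in(0,1)$, depending on $F$, such that with the moments (4) and for infinitely many $n$:*

*(a) an estimate at the order $q=\lfloor nq_0\rfloor$ satisfies $|F-\Pi(q)|\ge cn$;*

*(b) an order satisfies $\max_q\Pi(q)-\Pi(F)\ge cn$.*

*In (a) with $m=4$, one may take the uniform moments $\alpha_j=1/(j+1)$.*

*Proof* Use Lemma 4, rescaled to $[0,1]$, for (a) with $m=4$, and Lemma 3 otherwise. Let $\mathbb A$ be the algebraic closure of the field generated by $\alpha$, the constants of $F$ and their conjugates. It is countable, so we can choose the real parameter $y$ transcendental over $\mathbb A$. Let $q_0$ be the corresponding order.

In (a), put $t=q_0$ and $\beta=1/2$. In (b), put $t=\beta=1/\Lambda(y)$. Let $E$ be the closure of $\mathbb A(t)$ under the permitted roots. Substituting the instance into $F$ gives a formula in $n$ alone, for which $E$ is closed.

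First, $y\notin E$. For $m=2$, it has degree two over $E=\mathbb A(t)$. Square roots produce only Galois groups of 2-power order, which cannot contain $A_3$ or $A_4$. Radicals produce only solvable groups, which excludes Lemma 4. For $m\ge5$, the permitted roots produce composition factors that are cyclic or have order at most $(m-1)!$, which excludes $A_m$.

(a) If the error were $o(n)$, Lemma 2 and Theorem 1 would give $\bar U(q_0)\in E$. The field $\mathbb A(q_0,\bar U(q_0))$ is algebraic over $\mathbb A(q_0)$, so it is stable under $d/dq_0$ and contains $\bar U'(q_0)$.

In the setting of Lemma 3, it therefore contains $y=q_0-\bar U/\bar U'$. In the setting of Lemma 4, it is larger than $\mathbb A(q_0)$, because nonconstant elements of that field have degree at least six in $y$. By primitivity it equals $\mathbb A(y)$. In both cases $y\in E$, a contradiction.

(b) If the loss were $o(n)$, Lemma 2 and the uniqueness in Lemma 3 would give $F/n\to q_0$. Hence $q_0\in E$ by Theorem 1. Now $R$ fixes each of the $m$ distinct roots of $\Lambda$, so it is not a rational function of $\Lambda$. The monodromy group of $\Lambda$ is primitive, and therefore $\mathbb A(\beta,q_0)=\mathbb A(y)$. Again $y\in E$, a contradiction. □

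### 4.2 Closed forms below the thresholds

We solve a continuous problem, forbid the unit interval around one of its atoms, and repeat. Infusino et al. (2017) use a similar recursion to decide whether moments are feasible on the nonnegative integers, and Infusino and Onnis (2026) treat $\mathbb Z$. The first lemma turns a pointwise statement about fields into a formula.

**Lemma 5** *Let $d\ge2$ and let $\Phi$ be a semialgebraic map defined over $\mathbb Q$. Suppose that, for each real argument $a$, the coordinates of $\Phi(a)$ can be obtained from $a$ by field operations and roots of degree at most $d$. Then a single formula with rational constants and such roots computes $\Phi$.*

*Proof* We use induction on the dimension of the graph. After splitting the graph, assume that its Zariski closure $Z$ over $\mathbb Q$ is irreducible. Countably many sets of lower dimension cannot cover the graph, so it contains a generic point of $Z$.

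Fix a sequence of operations that works at this point. The points of $Z$ at which it works, for some choice of roots, form a constructible set over $\mathbb Q$. This set contains the generic point, and hence a nonempty Zariski open set. The formula tries every choice of roots and tests membership in the graph, which takes finitely many sign tests by quantifier elimination. The rest of the graph has lower dimension. □

Let $T\subset[0,n]$ be a finite union of compact intervals on which $\mu$ is feasible. We consider two problems over laws on $T$ with moments $\mu$.

- Problem A maximizes $\int(x-q)_+\,d\nu$ for a given $q$.
- Problem B maximizes $C(\nu)=\min_q\{\int(x-q)_+\,d\nu+\beta q\}$, which is the integral of $x$ over the upper mass $\beta$ of $\nu$.

By the minimax theorem, Problem B has value $V_T=\min_{0\le q\le n}\{U_T(q)+\beta q\}$. Let $q_T$ be the least minimizer.

By Carathéodory's theorem, each problem has an optimal law with at most $m+3$ atoms. Among these laws, let $\nu_T$ be the unique one that lexicographically maximizes the moments of orders $m+1,\dots,2m+5$. For a fixed number of intervals, $\nu_T$ and $q_T$ are semialgebraic functions of the data, which include the endpoints of the intervals.

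**Lemma 6** *Formulas with rational constants and roots of degree at most $m$ compute $\nu_T$ in Problem A for $m\le3$, and both $\nu_T$ and $q_T$ in Problem B for $m\le4$.*

*Proof* Let $E$ be the closure of the field of the data under these roots. By Lemma 5, it suffices to show that the outputs lie in $E$. Declare an atom of $\nu_T$ fixed if it is an endpoint of an interval of $T$ or, in Problem A, equals $q$.

*Step 1: index at most $m+1$.* The functional $g\mapsto L(\omega g)$ is known up to degree $2s-1$, and is represented on the $s$ free atoms with nonzero weights. The monic polynomial with these roots therefore solves a nonsingular Hankel system over $E$. Since $s\le2$, the atoms lie in $E$, and then so do the weights.

*Step 2: reduction of larger indices.* Suppose $\iota\ge m+2$. The moment of order $m+1$ can then be raised in the local family while $\mu$ is kept. By the choice of $\nu_T$,

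$$\text{the objective is not constant on the members with moments }\mu.\tag{7}$$

Consider Problem A. By (7), there are atoms strictly on both sides of $q$. Lagrange multipliers give a polynomial $P$ of degree at most $m$ that equals $(x-q)_+$ at the atoms and is tangent to it at the free ones.

Let $a$ and $b$ count these conditions on $x\le q$ and $x\ge q$, with multiplicity. An atom at $q$ counts on both sides, so $a+b\ge\iota\ge4$. An affine $P$ would have to be $0$ or $x-q$, which is impossible with atoms strictly on both sides. Thus $a,b\le m$, and Rolle's theorem gives $a+b-4$ zeros of $P''\ne0$. Hence no atom equals $q$, and

$$\iota=a+b=m+2,\qquad 2\le a,b\le m.\tag{8}$$

Now consider Problem B. The boundary of the upper mass cannot split an atom. If a split atom $z$ were fixed, the objective would locally be that of Problem A with $q=z$, plus a constant, and we have just excluded an atom at $q$. If it were free, we could separate its two parts while preserving their mean. This raises $C$ to first order and changes the moments only to second order, a change that the local family can correct.

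Let $a$ and $b$ be the indices of the lower and upper parts. Suppose a polynomial of degree at most $\iota-2$ matches one constant on the lower part and another on the upper part, tangentially at free atoms. Its derivative then has $\iota-2$ zeros, so the constants coincide. It follows that

$$\text{the upper mass and the moments of orders }0,\dots,\iota-2\text{ are local coordinates.}\tag{9}$$

If one part is a single fixed atom, then $\mu$ and the upper mass determine $C$. By (9) and the choice of $\nu_T$, we get $\iota=m+2$, and Step 1 applies to the other part. Otherwise $a,b\ge2$. Lagrange multipliers give a polynomial that matches $0$ on the lower part and a line of slope one on the upper part. Rolle's theorem again gives (8).

*Step 3: solving under (8).* If $s=0$ in Problem A, the objective is linear along a segment and maximal inside it, contrary to (7). If $s=0$ in Problem B, the weights solve a nonsingular linear system by (9).

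For $s\ge1$, it suffices to show that one free atom $y$ lies in $E$, since we can then declare it fixed and use Step 1. Along the curve of Section 2.3, $y$ makes the objective stationary in Problem A, and makes the upper mass equal $\beta$ in Problem B. These equations are nontrivial by (7) and (9). We bound their degrees.

- Suppose that one side consists of $y$ alone. By (1), Problem A gives $\Lambda(y)=(y-q)\Lambda'(y)$. Problem B gives $\Lambda(y)=1/\beta$ or $\Lambda(y)=1/(1-\beta)$. The degrees are at most $m$. Assume from now on that no free atom is alone on its side.

- Suppose that $s=1$. The opposite side has at most $m-1$ atoms, all fixed. By Lagrange interpolation, the mass at such an atom $z$ is $A_z+B_z/(z-y)$ with $A_z,B_z\in E$. Problem B gives degree at most $m-1$. Problem A, where $m\le3$, gives degree at most two.

- By (8), the only remaining case is Problem B with $m=4$, two fixed atoms $z_1,z_2$ and two free atoms $y,\tilde y$. Suppose first that the free atoms are on the same side. Applying $L$ to $(x-z_j)(x-y)K(x,y)$ shows that each fixed mass is a rational function of $y$ of degree at most two. Their sum has degree at most four.

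  Otherwise, let the upper part be $\{y,z_2\}$ and put $W=1/K(y,y)$. Its mass is
  $$\frac1{z_2-z_1}\Big(\mu_1-z_1-\frac W{y-z_1}-\frac{L(\omega)-W}{\tilde y-z_2}\Big).$$
  By (1), $\tilde y$ is a Möbius function of $y$. The mass therefore has at most $2+1+1$ poles, and so has degree at most four.

*Step 4: the order.* In Problem B, $(\nu_T,q_T)$ is a saddle point. Hence $q_T$ is a $(1-\beta)$-quantile of $\nu_T$, and $\nu_T$ is optimal in Problem A at $q_T$. If $q_T$ is an atom, it lies in $E$. If it is not an atom and $\iota\ge m+2$, the Lagrange conditions form a linear system over $E$ for $(P,q_T)$. Its solution is unique by the argument for (9), so $q_T\in E$.

In the remaining case, $\beta$ is a partial sum of the weights of a law with moments $\mu$ and index at most $m+1$. This is a semialgebraic condition. By Step 1, it holds for only finitely many $\beta$ when $T$ and $\mu$ are given. Lemma 5 supplies a formula for $q_T$ outside this exceptional set.

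Minimizers are nonincreasing in $\beta$, and their limits are minimizers. Therefore $q_T(\beta+1/N)\to q_T(\beta)$. Theorem 1 shows that $q_T(\beta)\in E$ in the exceptional case too. □

**Theorem 3** *For all $n$ and all feasible moments on $\{0,\dots,n\}$, a formula with rational constants and roots of degree at most $m$ computes*

*(a) $\Pi(q)$ for every $q\in[0,n]$, if $m\in\{2,3\}$;*

*(b) a real-valued maximin order and its profit for every $\beta\in(0,1)$, if $m\in\{2,3,4\}$.*

*Proof* Use Problem A for (a) and Problem B for (b). Build a tree of sets of depth at most $2m$, with root $[0,n]$. The children of $T$ are the sets $T\setminus(\lfloor y\rfloor,\lfloor y\rfloor+1)$, where $y$ ranges over the noninteger atoms of $\nu_T$. Its size is bounded in terms of $m$, so Lemma 6 gives a formula for all its nodes. Every node contains $\{0,\dots,n\}$, and hence has value at least the discrete value.

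Let $q$ be the given order in (a), and a maximin order in (b). Linear programming duality gives a polynomial $P$ of degree at most $m$ with $P\ge(x-q)_+$ on $\{0,\dots,n\}$ and $L(P)=U(q)$.

Call $(j,j+1)\subset[0,n]$ *bad* if $P<(x-q)_+$ somewhere in it. In a bad interval, one of $P$ and $P-(x-q)$ is nonconstant and has an interior minimum. Thus there are fewer than $2m$ bad intervals.

If a node has value above the discrete value, then $\int\big((x-q)_+-P\big)\,d\nu_T>0$. Some atom of $\nu_T$ therefore lies in a bad interval, which one child removes. Following such children reaches a node with the discrete value.

The least value in the tree is thus exact, which proves (a). In (b), take a node $T$ of least value. Then $U(q_T)+\beta q_T\le U_T(q_T)+\beta q_T=V_T$, so $q_T$ is a maximin order, with profit $\mu_1-V_T$. □

## 5 Discussion

Theorems 2 and 3 establish Table 1. Square roots and floors, the operations used by Ninh et al. (2019), handle two moments and no more. Skewness requires cube roots. With kurtosis, the optimal order and its guarantee still have closed forms, although the guarantee of an arbitrary order does not.

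The lower bounds concern formulas of fixed length. They do not restrict linear programming, iteration or transcendental functions, and the constant $c$ in Theorem 2 depends on the formula. Theorem 3 proves existence, and its formulas are not meant to be short.

Two questions remain. The first is the least degree of root instruction that suffices for $m\ge5$; Theorem 2 shows that no degree below $m$ does. The second is where the thresholds lie for minimax regret, whose inner problem has two retention levels. Theorem 1 applies there unchanged, so a lower bound needs only a continuous limit with a nonsolvable Galois group.

## References

Bajaj, C. (1988). The algebraic degree of geometric optimization problems. *Discrete & Computational Geometry*, 3, 177–191.

Bergelson, V., & Leibman, A. (2007). Distribution of values of bounded generalized polynomials. *Acta Mathematica*, 198, 155–230.

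Courtois, C., & Denuit, M. (2009). Moment bounds on discrete expected stop-loss transforms, with applications. *Methodology and Computing in Applied Probability*, 11, 307–338.

Gowers, W. T. (2001). A new proof of Szemerédi's theorem. *Geometric and Functional Analysis*, 11, 465–588.

Infusino, M., Kuna, T., Lebowitz, J. L., & Speer, E. R. (2017). The truncated moment problem on $\mathbb N_0$. *Journal of Mathematical Analysis and Applications*, 452, 443–468.

Infusino, M., & Onnis, L. (2026). The truncated $\mathbb Z$-moment problem. arXiv:2611.34748.

Jansen, K., Haezendonck, J., & Goovaerts, M. J. (1986). Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics*, 5, 315–334.

Karlin, S., & Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. Interscience.

Mansour, Y., Schieber, B., & Tiwari, P. (1991). Lower bounds for computations with the floor operation. *SIAM Journal on Computing*, 20, 315–327.

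Maynard, J. (2021). Simultaneous small fractional parts of polynomials. *Geometric and Functional Analysis*, 31, 150–179.

Nesterov, Y. (2000). Squared functional systems and optimization problems. In *High performance optimization* (pp. 405–440). Kluwer.

Ninh, A., Hu, H., & Allen, D. (2019). Robust newsvendor problems: Effect of discrete demands. *Annals of Operations Research*, 275, 607–621.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the mathematical theory of inventory and production*. Stanford University Press.
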